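\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\mX}{\mathcal X}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\mD}{\mathcal D}
\newcommand{\mB}{\mathcal B}
\newcommand{\mG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\title{\bf What Must Be Modeled for Doubly Robust Learning of Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
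\noindent
Doubly robust methods for learning treatment rules survive a wrong propensity score if an outcome model is correct. That model usually consists of one regression per arm, or of a main effect together with a model for the treatment effects. We determine what has to be modeled when only the optimal rule is assumed to lie in a given class. The results cover the choice of one arm and, more generally, of any feasible set of arms. A continuous summary of the conditional mean outcomes supports double robustness if and only if, together with the optimal decision, it determines a dual solution of the decision problem, which we call a price. For every other summary, no method is uniformly consistent. The smallest dimension of a successful summary is given by an explicit formula in the faces of the decision polytope. For choosing the best of $k$ arms it equals one: any function between the best and the second-best mean will do. In contrast, a linear summary needs dimension at least $k-1$, so the main effect fails as soon as there are three arms. We construct a doubly robust learner based on prices, and show that its regret is minimax optimal for the best-arm problem in the sizes of the two working classes and in both specification errors.
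\end{abstract}

\section{Introduction}

Choosing among several treatments on the basis of individual covariates is a central task in medicine, public policy and online services. When the data are observational, both the assignment mechanism and the dependence of the outcome on the covariates are unknown. The analyst would like to model as little of either as possible.

Direct methods, such as outcome weighted learning (Zhao et al., 2012), search over a class of individualized treatment rules. They need no outcome model, but they rely on the propensity score. Doubly robust methods remove this reliance by augmented inverse probability weighting, or AIPW (Dud\'ik et al., 2011; Zhang et al., 2012). They attain root-$n$ regret under a product condition on the nuisance errors (Athey and Wager, 2021; Zhou et al., 2023). Their protection, however, comes from a correct regression for every arm. This is the very model that direct methods were designed to avoid.

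Meng and Qiao (2020) showed that less can be enough. Their RD-Learning needs only the main effect, the average of the arm-specific means, for any number of arms; see also Mo and Liu (2022). In exchange, the treatment effects must belong to a class that can be learned. For two arms, residuals from a single function have also been used in searches over rules (Zhou et al., 2017; Zhou and Kosorok, 2017). This raises a general question. If the treatment effects are unrestricted and only the optimal rule is simple, which features of the outcome must be modeled, and how many are needed?

Our first contribution answers the first part of this question (Theorem \ref{thm:char}). We allow any continuous summary of the vector of conditional means, and any decision that selects a feasible set of arms. A correct model for the summary can replace the propensity score exactly when the summary and the optimal decision determine a \emph{price}. This is a vector that certifies optimality by complementary slackness. There is no intermediate case: either root-$n$ regret is attainable, or the minimax regret does not tend to zero.

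Second, we find the least dimension of such a summary (Theorem \ref{thm:dim}). It is
\[
\max_F\ \{|\supp F|-\dim F\},
\]
where $F$ ranges over the faces of the decision polytope and $\supp F$ is the set of coordinates that vary on $F$. It equals $1$ for the best arm or the best $j$ arms, and $2m-1$ for an assignment problem with $m^2$ arms.

Third, we give a learner that uses a working model for the price and one for the propensity score. Its regret bound (Theorem \ref{thm:upper}) is matched by a lower bound for the best-arm problem (Theorem \ref{thm:lower}). The size of the price model enters only at second order, even when the propensity model is wrong.

Several ingredients have precedents. Murphy (2003) measured effects relative to the best arm. Kallus (2021) used the invariance of the optimal rule under reweighting of the covariates; we need invariance under weights that also depend on the arm. Hu et al. (2024) study doubly robust learning of combinatorial decisions with a full outcome model. Our weights follow the balancing literature (Athey et al., 2018; Kallus, 2018; Hirshberg and Wager, 2021), and a second-order dependence on the outcome class was obtained for the partially linear model by Gu et al. (2026). Our lower bounds use fine-scale confounding, as in Robins and Ritov (1997), Balakrishnan et al. (2023) and Jin and Syrgkanis (2025).

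A related body of work lies in economic theory. A decentralized protocol that verifies an efficient allocation must reveal supporting prices (Nisan and Segal, 2006; Segal, 2007), and message spaces have been compared by their dimension since Mount and Reiter (1974). Our passage from boxes to prices, and our construction of minimal prices, adapt ideas from that work. The connection to statistics arises because an unknown propensity score can distort each arm separately. To our knowledge this connection, the dimension formula and the regret bounds are new.

Section \ref{sec:back} sets up the problem. Section \ref{sec:price} characterizes the adequate summaries and their dimension. Section \ref{sec:est} presents the learner and its regret, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Notations and Background}\label{sec:back}

A unit has covariates $X\in\mX$ and potential outcomes $Y=(Y_1,\dots,Y_k)\in\I=[-1,1]^k$. Let $\mu(x)=\E(Y\mid X=x)$. The vector $O\in\{0,1\}^k$ records which outcomes are observed, and $p_j(x)=P(O_j=1\mid X=x)$ is the propensity score. The data are independent copies of $(X,O,O\circ Y)$, where $\circ$ is the coordinatewise product.

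In the usual design one arm $A$ is observed, so $O$ is the unit vector $e_A$. Our upper bounds allow any $O$, and our lower bounds use only the usual design. The results therefore hold in both settings.

\begin{assumption}\label{asp}
$Y\perp O\mid X$, and $p_j(x)\ge c>0$ for all $j$ and $x$.
\end{assumption}

A \emph{decision} is an element $z$ of a given set $\mZ\subset\{0,1\}^k$ with $|\mZ|\ge2$. Its value at $x$ is $\ip{z}{\mu(x)}$. The \emph{best-arm problem} is $\mZ=\{e_1,\dots,e_k\}$. Other choices describe shortlists, packages of additive components, and matchings. Put $q=\max_{z\in\mZ}\|z\|_1$.

A \emph{rule} is a measurable map $d:\mX\to\mZ$. With $d^*(x)$ an optimal decision for $\mu(x)$, its regret is
\[
R(d)=\E\ip{d^*(X)-d(X)}{\mu(X)} .
\]
A \emph{learner} maps the data to a rule. It may be randomized, and its output need not belong to any given class.

An outcome model specifies some feature of $\mu(x)$ as a function of $x$. We call a continuous map $s$ from $\I$ to a metric space a \emph{summary}. AIPW models the summary $s(\mu)=\mu$. RD-Learning models the main effect $k^{-1}\sum_j\mu_j$, and restricts the contrasts as well.

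Let $\mD$ be a class of rules and $\mG$ a class of measurable functions from $\mX$ to the range of $s$. Let $\mathcal P(c,\mD,\mG)$ be the set of distributions that satisfy Assumption \ref{asp}, have an almost surely unique optimal decision, and satisfy
\[
d^*\in\mD,\qquad s(\mu(\cdot))\in\mG .
\]
Nothing else is assumed about $\mu$ or $p$.

\begin{definition}
The summary $s$ is \emph{adequate} for $\mZ$ if, for every $c>0$ and every integer $N$,
\[
\sup_{\mX,\ |\mD|\le N,\ |\mG|\le N}\ \inf_{\hat d}\ \sup_{P\in\mathcal P(c,\mD,\mG)}\E R(\hat d)\longrightarrow0\qquad\text{as the sample size grows.}
\]
\end{definition}

Adequacy is the outcome half of double robustness, in a weak form. It asks only for uniform consistency, with no help from a propensity model, when the working models are finite and correct. We will see that it implies the full property.

\section{Prices and Adequate Summaries}\label{sec:price}

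We first define prices and show that they give double robustness at the population level. We then show that nothing weaker suffices, and count how many functions are needed.

\subsection{Prices}

Let $f(\mu)=\max_{z\in\mZ}\ip z\mu$. For all $\mu,b\in\I$,
\[
f(\mu)\le f(b)+\sum_j(\mu_j-b_j)_+ .
\]
We call $b$ a \emph{price} of $\mu$ if equality holds. Equivalently, one decision $z$ that is optimal for $\mu$, and then every such decision, satisfies
\begin{equation}\label{price}
z\text{ is optimal for }b,\qquad \mu_j\ge b_j\text{ if }z_j=1,\qquad \mu_j\le b_j\text{ if }z_j=0 .
\end{equation}
Conversely, any $z$ that satisfies \eqref{price} is optimal for $\mu$. Indeed, for every $y\in\mZ$,
\begin{equation}\label{decomp}
\ip{z-y}{\mu}=\ip{z-y}{b}+\sum_j|z_j-y_j|\,|\mu_j-b_j| ,
\end{equation}
and all terms on the right are nonnegative.

The vector $\mu$ is always a price of itself, but there are usually much simpler ones. Write $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$ for the ordered means. In the best-arm problem, $(t,\dots,t)$ is a price exactly when $\mu_{(2)}\le t\le\mu_{(1)}$. We call such a price \emph{scalar}.

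\begin{proposition}\label{prop}
Let Assumption \ref{asp} hold. Let $\tilde p_j$ be functions bounded away from zero, and let $\tilde b:\mX\to\I$. Suppose that either $\tilde p=p$, or $\tilde b(X)$ is almost surely a price of $\mu(X)$. Then the rules that maximize
\[
\E\sum_j d_j(X)\Big[\tilde b_j(X)+\frac{O_j}{\tilde p_j(X)}\{Y_j-\tilde b_j(X)\}\Big]
\]
are exactly the rules with zero regret.
\end{proposition}

The objective is the AIPW objective with a price in place of the regressions. If both $\tilde p\neq p$ and $\tilde b\neq\mu$, it generally misstates the values of rules. Its maximizers are still correct, because a wrong propensity score only rescales the nonnegative terms in \eqref{decomp}.

\subsection{Which Summaries Are Adequate}

For $z\in\mZ$, let $U_z$ be the set of $\mu\in\I$ for which $z$ is the unique optimal decision. For a finite set $T\subset\I$, let
\[
\mathrm{Box}(T)=\prod_j\Big[\min_{\mu\in T}\mu_j,\ \max_{\mu\in T}\mu_j\Big].
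\]

\begin{theorem}\label{thm:char}
For any $\mZ$ and any summary $s$, the following are equivalent.
\begin{enumerate}
\item[(a)] The summary $s$ is adequate.
\item[(b)] If $T\subset U_z$ is finite and $s$ is constant on $T$, then $z$ is optimal at every point of $\mathrm{Box}(T)$.
\item[(c)] There is a function $g$ such that $g(s(\mu),z)$ is a price of $\mu$ for all $z\in\mZ$ and $\mu\in U_z$.
\end{enumerate}
If they hold, then $g$ can be taken to be Borel, and the learner of Section \ref{sec:est} has regret of order
\[
\sqrt{\frac{\log(2|\mD|)}{n}}+\frac{\log|\mG|}{n}
\]
with any fixed probability below one, uniformly over $\mathcal P(c,\mD,\mG)$.

If they fail, there are $c,\zeta>0$ with the following property. For every $n$, there are classes $\mD$ and $\mG$, each with at most two constant functions, on which the minimax expected regret is at least $\zeta$.
\end{theorem}

\begin{remark}\normalfont
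Condition (b) explains the result. Units with the same summary may have different mean vectors, in a pattern too fine to be learned. An unknown propensity score can mix these units with different weights in each arm. The observed means can therefore fall anywhere in the relative interior of the box, and not only in the convex hull. The decision has to remain optimal on the whole box, and the least favorable corner of the box is then a price.
\end{remark}

\begin{corollary}\label{cor:best}
Consider the best-arm problem.
\begin{enumerate}
\item[(i)] A summary is adequate if and only if, together with the identity of the unique best arm, it determines a number in $[\mu_{(2)},\mu_{(1)}]$. In particular, $\mu_{(1)}$, $\mu_{(2)}$ and $(\mu_{(1)}+\mu_{(2)})/2$ are each adequate, for every $k$.
\item[(ii)] No linear summary of rank at most $k-2$ is adequate. The main effect is adequate if and only if $k=2$.
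\end{enumerate}
\end{corollary}

\begin{remark}\normalfont
For learning rules, the useful extension of the two-arm main effect is thus the average of the two best arms. Part (ii) does not conflict with Meng and Qiao (2020). Their population minimizer is correct for every $k$, but their risk bounds use a learnable class for the treatment effects. The corollary shows that for $k\ge3$ a learnable class of rules cannot take its place.
\end{remark}

\begin{remark}\normalfont
A price can be simple when no regression is. Suppose that each patient benefits from one of $k$ targeted drugs, in the sense that its mean exceeds a reference curve $t(x)$ while the other means do not. Then $t$ is a scalar price, however irregular the $k$ response surfaces may be.
\end{remark}

\subsection{How Many Functions Are Needed}

The faces of the polytope $\conv\mZ$ include its vertices and the polytope itself. For a nonempty face $F$, let $\supp F$ be the set of coordinates that are not constant on $F$. Define
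\[
\kappa(\mZ)=\max_F\ \{|\supp F|-\dim F\}.
\]
The \emph{dimension} of a summary is the covering dimension of its range $s(\I)$. A summary made of $m$ real functions has dimension at most $m$.

\begin{theorem}\label{thm:dim}
For every $\mZ$, the least dimension of an adequate summary is $\kappa(\mZ)$. It is attained by a continuous piecewise linear map that sends each $\mu\in\I$ to a price of $\mu$. In particular, no summary made of fewer than $\kappa(\mZ)$ real functions is adequate.
\end{theorem}

\begin{corollary}\label{cor:rank}
Suppose that $\conv\mZ=\{z\in[0,1]^k:Mz=u\}$ for a matrix $M$ and a vector $u$, and that no coordinate is constant on $\mZ$. Then $\kappa(\mZ)=\rank M$.
\end{corollary}

For these problems the outcome model needs one function per independent constraint. The table gives some values. Neither the number of arms nor the number of decisions determines the answer.

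\begin{center}
\begin{tabular}{lccc}
\hline
Decision & Arms & Decisions & $\kappa(\mZ)$\\
\hline
Any subset of the arms & $k$ & $2^k$ & $0$\\
The best arm & $k$ & $k$ & $1$\\
The best $j$ arms, $1\le j<k$ & $k$ & $\binom kj$ & $1$\\
One-to-one assignment, $m\ge2$ & $m^2$ & $m!$ & $2m-1$\\
All arms or none & $k$ & $2$ & $k-1$\\
\hline
\end{tabular}
\end{center}

\section{Estimation and Theoretical Analysis}\label{sec:est}

A price need not be a regression function, and it need not be unique, so it cannot simply be fitted and plugged in. The learner below fits it only on the coordinates where two candidate rules disagree. On those coordinates the distance from $\mu$ to a price is controlled by the regrets of the two rules.

\subsection{The Learner}

The inputs are a finite class of rules $\mD$, a finite class $\mB$ of functions $\mX\to\I$, the overlap constant $c$, and a level $\alpha\in(0,1)$. Split the data into a main and an auxiliary sample, and let $n$ now denote the size of each. Their empirical means are $\Pn$ and $\Pn'$.

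Let $\hat p>0$ be any estimate of the propensity score that does not use the outcomes of the main sample. Set
\[
\eta_0^2=\frac{\log(2|\mD|/\alpha)}{n},\qquad \eta^2=\frac{\log(8|\mD|^2|\mB|^2/\alpha)}{n},\qquad
\|h\|_{n,d,d'}^2=\Pn\sum_j|d_j-d_j'|\,h_j^2 .
\]

\emph{Step 1.} For each pair $d,d'\in\mD$, let $\hat b_{dd'}=\hat b_{d'd}$ minimize
\[
\Pn'\sum_j|d_j-d_j'|\,O_j(Y_j-b_j)^2\qquad\text{over }b\in\mB .
\]

\emph{Step 2.} Choose weights $\gamma=(\gamma_{ij})$ for the main sample to minimize $\Pn\sum_j(\gamma_j-O_j/\hat p_j)^2$, subject to $O_{ij}\le\gamma_{ij}\le O_{ij}/c$ and
\begin{equation}\label{balance}
\big|\Pn\ip{d-d'}{(\gamma-1)\circ(b-b')}\big|\le\frac{2\sqrt q}{c}\,\eta\,\|b-b'\|_{n,d,d'}
\end{equation}
for all $d,d'\in\mD$ and $b,b'\in\mB$. This is a convex quadratic program. If it is infeasible, take $\gamma=O$.

\emph{Step 3.} Compute the pairwise comparisons
\[
\Delta(d,d')=\Pn\ip{d-d'}{\hat b_{dd'}+\gamma\circ(Y-\hat b_{dd'})},
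\]
and return a rule $\hat d\in\mD$ that minimizes $\max_{d'\in\mD}\Delta(d',d)$. Selection by pairwise tests goes back to Le Cam and Birg\'e (see Birg\'e, 2006).

\subsection{Regret Bounds}

Let $b^\circ$ be any measurable function such that $b^\circ(X)$ is almost surely a price of $\mu(X)$. The errors of the two working models are
\[
r_p^2=\Pn\sum_jO_j\Big(\frac1{\hat p_j}-\frac1{p_j}\Big)^2,\qquad
r_b^2=\min_{b\in\mB}\E\|b(X)-b^\circ(X)\|_\infty^2 .
\]
For scalar prices in the best-arm problem, $b^\circ$ can be chosen so that $r_b$ is the smallest $L_2$ distance from a member of $\mB$ to the interval $[\mu_{(2)}(X),\mu_{(1)}(X)]$. Ties between decisions are allowed in the next theorem.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{asp}, with probability at least $1-\alpha$,
\[
R(\hat d)\le C\Big\{\min_{d\in\mD}R(d)+\eta_0+\eta\min(\eta,r_p)+r_p\,r_b\Big\},
\]
where $C$ depends only on $c$ and $q$.
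\end{theorem}

\begin{remark}\normalfont
Suppose that $d^*\in\mD$. If $\hat p=p$, the regret is of order $\eta_0$ for any $\mB$. If $\mB$ contains a price, it is of order $\eta_0+\eta^2$ for any $\hat p$. The learner does not need to know which case holds. For an adequate summary with working model $\mG$, take
\begin{equation}\label{induced}
\mB=\{x\mapsto g(\sigma(x),d(x)):\ \sigma\in\mG,\ d\in\mD\}.
\end{equation}
Thus adequacy is equivalent to the existence of a doubly robust learner.
\end{remark}

\begin{remark}\normalfont
Taking $\mB=\{\hat\mu\}$, fitted on independent data, and $b^\circ=\mu$ gives the familiar product of errors. Infinite classes can be replaced by finite nets, at the cost of the two approximation terms in the bound. For example, a bounded Lipschitz model for the price with $v$ parameters has a net of radius $1/n$ with $\log|\mB|=O(v\log n)$. If this model is correct, the regret is of order $\eta_0$ as long as $v\log n=O(\sqrt n)$, with any $\hat p$ bounded away from zero.
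\end{remark}

The next result shows that none of the last three terms can be improved.

\begin{theorem}\label{thm:lower}
Consider the best-arm problem with $n$ observations, one observed arm per unit, $c=1/(2k)$ and $\hat p_j\equiv1/k$. Let $\varepsilon_p,\varepsilon_b\in(0,1]$. Let $N_1,N_2\ge2$ be integers with $\eta_i=(\log N_i/n)^{1/2}\le1$ for $i=1,2$. There is $c_k>0$, depending only on $k$, for which the following hold.
\begin{enumerate}
\item[(i)] There are classes with $|\mD|\le N_1$ and $|\mB|\le N_2$ such that every learner satisfies
\[
R(\hat d)\ge c_k\{\eta_1+\eta_2\min(\eta_2,\varepsilon_p)+\varepsilon_p\varepsilon_b\}
\]
with probability at least $1/10$, under some distribution that obeys Assumption \ref{asp} and has $d^*\in\mD$, $r_p\le\varepsilon_p$ and $r_b\le\varepsilon_b$.
\item[(ii)] Let $k\ge3$. Suppose the main effect is a known constant and one of two given constant rules is optimal. Every learner satisfies $R(\hat d)\ge c_k\varepsilon_p$ with probability at least $1/10$, under some such distribution that obeys Assumption \ref{asp} and has $r_p\le\varepsilon_p$.
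\end{enumerate}
\end{theorem}

For fixed $\alpha$ we have $\eta=O(\eta_1+\eta_2)$, and hence
\[
\eta\min(\eta,r_p)=O\{\eta_1+\eta_2\min(\eta_2,r_p)\}.
\]
Theorems \ref{thm:upper} and \ref{thm:lower}(i) therefore match up to factors that depend on $k$. Part (ii) shows that with three arms, even exact knowledge of the main effect leaves a regret of first order in the propensity error.

\section{Conclusion}\label{sec:conc}

When the optimal rule lies in a learnable class, the outcome model behind double robustness must determine a price, and a price is enough. The dimension of that model can be brought down to $\kappa(\mZ)$ and no further. For the choice of one arm among many, a single function replaces all the arm-specific regressions, and it only has to pass between the two best arms.

Several questions remain. First, Theorem \ref{thm:upper} multiplies the approximation error of $\mD$ by a constant, so it does not replace the best-in-class guarantees of AIPW when $\mD$ is far from containing $d^*$. Second, we have not optimized the dependence on $c$ and $q$. Third, the learner enumerates the working classes, and we have not studied efficient implementations or numerical performance. Finally, our lower bounds observe one arm per unit. Designs that always reveal a complete decision may allow smaller summaries.

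\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop}}

Given $X$, the integrand has mean $\ip{d}{\tilde b+w\circ(\mu-\tilde b)}$, where $w_j=p_j/\tilde p_j>0$. If $\tilde p=p$, this is $\ip d\mu$. If $\tilde b$ is a price, its value at $d^*$ minus its value at $d$ is
\[
\ip{d^*-d}{\tilde b}+\sum_jw_j|d_j^*-d_j|\,|\mu_j-\tilde b_j| .
\]
By \eqref{decomp}, this is nonnegative, and it vanishes exactly when $d$ is optimal at $X$. \qed

\subsection{A Lemma for the Lower Bounds}

In all lower bounds, $X$ is uniform on $[0,1]$, one arm $A$ is observed, and the outcomes take the values $\pm1$. A \emph{type} is a pair of a mean vector and a propensity vector. Given finitely many types with probabilities $\pi_l$, cut $[0,1]$ into $M$ equal cells and give each cell an independent random type. We call the resulting random distribution the \emph{hidden-type mixture}.

\begin{lemma}\label{lem}
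(i) Under a hidden-type mixture, the marginal law of $n$ observations is within $n^2/M$ in total variation of the i.i.d.\ law in which $(A,Y_A)$ is independent of $X$ and has the $\pi$-average of its laws under the types.

(ii) Let $H$ and $H'$ be finite mixtures of distributions, and let $z\in\mZ$. Suppose that under each member of $H$, every decision other than $z$ loses at least $\zeta$ at every $x$. Suppose that under each member of $H'$, the decision $z$ loses at least $\zeta$ at every $x$. If the marginal laws of the sample are within $t$ in total variation, then every learner has $R(\hat d)\ge\zeta/2$ with probability at least $(1-t)/2$ under some member of $H$ or $H'$.
\end{lemma}

\begin{proof}
(i) The covariates fall in distinct cells except with probability at most $n^2/M$. Given such covariates, the types of the sampled units are i.i.d.

(ii) Let $E$ be the event that $\{x:\hat d(x)=z\}$ has measure at least $1/2$. The regret is at least $\zeta/2$ on $E^c$ under $H$, and on $E$ under $H'$. Moreover $P_H(E^c)+P_{H'}(E)\ge1-t$.
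\end{proof}

\subsection{Proof of Theorem \ref{thm:char} and Corollary \ref{cor:best}}

\emph{(a) implies (b).} Suppose that (b) fails for $T=\{\mu^1,\dots,\mu^m\}\subset U_z$, on which $s$ equals $\sigma$. The set where $z$ is not optimal is open. It therefore contains a point $\nu$ in the relative interior of $\mathrm{Box}(T)$. For each arm $j$ there are strictly positive numbers $\lambda_{jl}$ with
\[
\sum_l\lambda_{jl}=1,\qquad \sum_l\lambda_{jl}\mu_j^l=\nu_j .
\]
Let type $l$ have mean vector $\mu^l$, probability $\pi_l=k^{-1}\sum_j\lambda_{jl}$, and propensities $p_j^l=\lambda_{jl}/(k\pi_l)$. These propensities sum to one over $j$, and they are at least $c=\min_{j,l}\lambda_{jl}/k$. Averaged over the types, $A$ is uniform and $\E(Y_A\mid A=j)=\nu_j$.

Let $H$ be the hidden-type mixture with $M=4n^2$. Each of its members has $d^*\equiv z$ and $s(\mu(\cdot))\equiv\sigma$. Every decision other than $z$ loses at least some $\zeta_1>0$ that depends only on $T$.

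Put $\zeta_2=\{f(\nu)-\ip z\nu\}/2>0$. Points with a unique optimal decision are dense in $\I$. Choose such a point $\nu'$, with optimal decision $z'$, so that
\[
\|\nu'-\nu\|_\infty\le\frac1{4n},\qquad f(\nu')-\ip z{\nu'}\ge\zeta_2 .
\]
Let $H'$ be the single distribution with $\mu\equiv\nu'$ and uniform propensities. By Lemma \ref{lem}(i), the two sample laws are within $1/2$ in total variation.

All these distributions belong to $\mathcal P(c,\{z,z'\},\{\sigma,s(\nu')\})$. By Lemma \ref{lem}(ii), the minimax expected regret is at least $\min(\zeta_1,\zeta_2)/8$. Neither this number nor $c$ depends on $n$. So (a) fails, and the last assertion of the theorem follows as well.

\emph{(b) implies (c), with $g$ Borel.} Let $K=U_z\cap s^{-1}(\sigma)$, and define
\[
g_j(\sigma,z)=\begin{cases}\inf_{\mu\in K}\mu_j,& z_j=1,\\ \sup_{\mu\in K}\mu_j,& z_j=0,\end{cases}
\]
with $\inf\emptyset=1$ and $\sup\emptyset=-1$. If $K$ is nonempty, $g(\sigma,z)$ is a limit of corners of boxes of finite subsets of $K$. By (b) and continuity, $z$ is optimal for it. The inequalities in \eqref{price} hold for every $\mu\in K$ by construction.

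For $z_j=1$ and $t\le1$, the set $\{\sigma:g_j(\sigma,z)<t\}$ is the image under $s$ of $U_z\cap\{\mu_j<t\}$. The latter is relatively open in $\I$, so the image is a countable union of compact sets. The case $z_j=0$ is symmetric. Hence $g$ is Borel.

\emph{(c) implies (b).} Let $b=g(\sigma,z)$, where $\sigma$ is the value of $s$ on $T$. The inequalities in \eqref{price} hold at every point of $T$, and so at every point of $\mathrm{Box}(T)$. By \eqref{decomp}, $z$ is optimal there.

\emph{(c) implies (a).} By the previous two steps we may take $g$ to be Borel. Under each distribution in $\mathcal P(c,\mD,\mG)$, the class \eqref{induced} contains the price $g(s(\mu(\cdot)),d^*(\cdot))$. Its size is at most $|\mG||\mD|$. Theorem \ref{thm:upper}, whose proof does not use the present theorem, gives regret $O(\eta_0+\eta^2)$ for any $\hat p$. This is the stated rate. Regret never exceeds $2q$, so taking $\alpha=1/n$ gives (a). \qed

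\medskip
\emph{Proof of Corollary \ref{cor:best}.} (i) If $b$ is a price and $a$ is the best arm, then $\mu_a\ge b_a\ge b_j\ge\mu_j$ for all $j\ne a$. So $b_a\in[\mu_{(2)},\mu_{(1)}]$. Conversely, every number in this interval is a scalar price.

(ii) The kernel of the summary has dimension at least two. It therefore projects onto some pair of coordinates, say the first two, and contains a vector $w$ with $w_1=w_2=1$. For small $t>0$ put
\[
\mu=(t/2,\,0,\,-1/2,\dots,-1/2),\qquad \mu'=\mu+tw .
\]
Both points lie in $U_{e_1}$ and have the same summary. Their box contains a point whose first two coordinates are $t/2$ and $t$, so (b) fails. For $k=2$ the main effect is a scalar price. \qed

\subsection{Proof of Theorem \ref{thm:dim} and Corollary \ref{cor:rank}}

\emph{Upper bound.} For an arm $j$ and $a\in\{0,1\}$, let
\[
m_a(\mu)=\max\Big\{\sum_{l\ne j}z_l\mu_l:\ z\in\mZ,\ z_j=a\Big\},
\]
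with $\max\emptyset=-\infty$. Then $f(\mu)=\max(m_0,\ m_1+\mu_j)$. Let $S_j:\I\to\I$ replace $\mu_j$ by the point $\tau$ of $[-1,1]$ nearest to $m_0-m_1$. This map is continuous and piecewise linear.

Let $z$ be optimal for $\mu$. If $z_j=1$, then $\mu_j\ge m_0-m_1$, so $m_0-m_1\le\tau\le\mu_j$. If $z_j=0$, then $\mu_j\le\tau\le m_0-m_1$. In both cases $z$ remains optimal for $S_j\mu$. Moreover, if $|\tau|<1$ then $m_0=m_1+\tau$, so both values of $z_j$ occur among the optimal decisions for $S_j\mu$.

Set $s=S_k\circ\cdots\circ S_1$ and $b=s(\mu)$. The set of optimal decisions can only grow from one step to the next, and coordinate $j$ changes only at step $j$. Hence $b$ satisfies \eqref{price}, and $s$ is adequate by Theorem \ref{thm:char}.

Let $F$ be the face of $\conv\mZ$ on which $\ip\cdot b$ is maximal. By the preceding observations, $b_j=\pm1$ for every $j\notin\supp F$. Also $b$ is orthogonal to the differences of points of $F$. These span a subspace of $\R^{\supp F}$ of dimension $\dim F$. Thus $b$ lies in one of finitely many affine spaces, each of dimension at most $\kappa(\mZ)$. By the closed sum theorem for covering dimension (Engelking, 1978), $s(\I)$ has dimension at most $\kappa(\mZ)$.

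\emph{Lower bound.} Let $s$ be adequate with dimension $m$, and let $F$ attain $\kappa=\kappa(\mZ)$. We may assume $\kappa\ge1$. The space
\[
L=\{w\in\R^k:\ w_j=0\text{ for }j\notin\supp F,\ \ip w{y-y'}=0\text{ for }y,y'\in F\}
\]
has dimension $\kappa$. Choose $\mu^0$ with $\|\mu^0\|_\infty\le1/2$ whose maximizers over $\conv\mZ$ form $F$. Choose $\rho\in(0,1/4]$ so small that every decision outside $F$ is suboptimal within sup-distance $2\rho$ of $\mu^0$. Put $W=\{w\in L:\|w\|_\infty\le\rho\}$.

Fix a vertex $z$ of $F$, and let $v_j=2z_j-1$. For $0<\varepsilon\le\rho$ and $w\in W$, define
\[
\mu_\varepsilon(w)=\mu^0+w+\varepsilon v .
\]
For each vertex $y$ of $F$ we have $\ip{z-y}{\mu_\varepsilon(w)}=\varepsilon\|z-y\|_1$. Hence $\mu_\varepsilon(w)\in U_z$.

Suppose that $s(\mu_\varepsilon(w))=s(\mu_\varepsilon(w'))$. The box of these two points has the corner
\[
\nu_j=\mu_j^0+\frac{w_j+w_j'}2+v_j\Big(\varepsilon-\frac{|w_j-w_j'|}2\Big).
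\]
By Theorem \ref{thm:char}(b), every vertex $y$ of $F$ satisfies
\[
0\le\ip{z-y}\nu=\sum_{j:\,y_j\ne z_j}\Big(\varepsilon-\frac{|w_j-w_j'|}2\Big).
\]
Each $j\in\supp F$ occurs in this sum for some $y$. Therefore $\|w-w'\|_\infty\le2k\varepsilon$.

So the continuous map $s\circ\mu_\varepsilon:W\to s(\I)$ has fibers of diameter at most $2k\varepsilon$. By compactness, there is $\delta>0$ such that every set of diameter below $\delta$ has a preimage of diameter below $3k\varepsilon$. Take a finite open cover of $s(\I)$ by sets of diameter below $\delta$, with no point in more than $m+1$ of them. Its preimage is an open cover of $W$ with the same multiplicity bound and mesh below $3k\varepsilon$.

The set $W$ is a $\kappa$-dimensional convex body. By Lebesgue's covering theorem (Engelking, 1978), every sufficiently fine finite open cover of it has a point in at least $\kappa+1$ sets. Since $\varepsilon$ is arbitrary, $m\ge\kappa$. \qed

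\medskip
\emph{Proof of Corollary \ref{cor:rank}.} A face $F$ is obtained from the polytope by fixing the coordinates outside $J=\supp F$. The average of its vertices has all its $J$-coordinates in $(0,1)$. Hence $\dim F=|J|-\rank M_J$, where $M_J$ consists of the columns indexed by $J$. The maximum of $\rank M_J$ is $\rank M$, attained by the whole polytope. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Let $d^\circ$ minimize $R$ over $\mD$, and let $b\in\mB$ attain $r_b$. Constants $C$ depend only on $c$ and $q$, and may change from line to line. Since $R\le2q$, we may assume $\eta_0\le1$.

For $d\in\mD$, write $\hat b=\hat b_{d^\circ d}$ and $D_j=|d_j^\circ-d_j|$, so that $\sum_jD_j\le2q$. Write $\|h\|_n=\|h\|_{n,d^\circ,d}$ and $\|h\|^2=\E\sum_jD_jh_j^2$. Define
\[
\ell_0(d)=\ip{d^*-d}{b^\circ},\qquad \ell_j(d)=|d_j^*-d_j|\,|\mu_j-b_j^\circ|\quad(1\le j\le k).
\]
By \eqref{decomp}, these functions are nonnegative, and their sum is at most $2q$ and has mean $R(d)$.

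Each inequality below is asserted simultaneously for all $d\in\mD$. Apart from the event in the second step, which fails with probability at most $\alpha/4$, we use a fixed number of union bounds. We choose $C$ so that together they fail with probability at most $3\alpha/4$.

\emph{First step: the fitted price.} For $h\in\mB$ let
\[
V_h=\sum_jD_jO_j\{(Y_j-h_j)^2-(Y_j-\mu_j)^2\}.
\]
Its mean is $m_h=\E\sum_jD_jp_j(h_j-\mu_j)^2$. We have $|V_h|\le8q$, and $\E V_h^2\le32q\,m_h$ by the Cauchy--Schwarz inequality. Bernstein's inequality and a union bound give
\[
|\Pn'V_h-m_h|\le m_h/2+C\eta^2\qquad\text{for all }h\in\mB .
\]
Hence $m_{\hat b}\le3m_b+C\eta^2$. Since $c\le p_j\le1$, it follows that $\|\hat b-b\|\le C(\|b-\mu\|+\eta)$.

Next, $D_j\le|d_j^*-d_j|+|d_j^*-d_j^\circ|$ and $|\mu_j-b_j^\circ|\le2$. Therefore
\[
\|\mu-b^\circ\|^2\le2R(d)+2R(d^\circ).
\]
Also $\|b-b^\circ\|^2\le2q\,r_b^2$.

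Condition on the auxiliary sample. For $h=\hat b-b$ and for $h=b-b^\circ$, Bernstein's inequality gives $\|h\|_n^2\le2\|h\|^2+C\eta_0^2$. Only a union bound over $\mD$ is needed here. Thus
\begin{equation}\label{fit}
\begin{aligned}
\|b-b^\circ\|_n&\le C(r_b+\eta_0),\\
\|\hat b-b\|_n&\le C\big\{\sqrt{R(d)}+\sqrt{R(d^\circ)}+r_b+\eta\big\}.
\end{aligned}
\end{equation}

\emph{Second step: the weights.} Let $\gamma^\circ_{ij}=O_{ij}/p_j(X_i)$. These weights satisfy the upper and lower bounds of Step 2. Consider any one of the constraints \eqref{balance} at $\gamma^\circ$. Given the covariates, its summands are independent and have mean zero. They are bounded in absolute value by
\[
c^{-1}\sqrt{2q}\,\Big\{\sum_j|d_j-d_j'|(b_j-b_j')^2\Big\}^{1/2}.
\]
By Hoeffding's inequality, the constraint fails with probability at most $2e^{-n\eta^2}$. So $\gamma^\circ$ is feasible with probability at least $1-\alpha/4$.

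Projection onto a closed convex set does not increase the distance to any point of that set. On this event, therefore, $\Pn\sum_j(\gamma_j-\gamma_j^\circ)^2\le r_p^2$. Combining this with $|\gamma_j-\gamma^\circ_j|\le1/c$ gives
\[
\|\gamma-\gamma^\circ\|_n\le r:=\min(r_p,\ \sqrt{2q}/c).
\]

Write $G(h)=\Pn\ip{d^\circ-d}{(\gamma-1)\circ h}$. The functions $h=b^\circ-b$ and $h=b-\hat b$ are bounded and do not depend on the main sample. For both, Hoeffding's inequality gives
\[
|\Pn\ip{d^\circ-d}{(\gamma^\circ-1)\circ h}|\le C\eta_0 .
\]
By the Cauchy--Schwarz inequality, $|G(h)|\le C\eta_0+r\|h\|_n$. For $h=b-\hat b$, the constraint \eqref{balance} also gives $|G(h)|\le C\eta\|h\|_n$.

Put $\omega=\min(\eta,r)$. Using \eqref{fit}, $r\le C$ and $\omega r_b\le r_pr_b$, we obtain
\begin{equation}\label{G}
|G(b^\circ-\hat b)|\le C\Big\{\eta_0+r_pr_b+\omega\big(\sqrt{R(d)}+\sqrt{R(d^\circ)}+\eta\big)\Big\}.
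\end{equation}

\emph{Third step: the comparisons.} We have the identity
\[
\hat b+\gamma\circ(Y-\hat b)=\gamma\circ(Y-\mu)+\{b^\circ+\gamma\circ(\mu-b^\circ)\}+(\gamma-1)\circ(b^\circ-\hat b).
\]
With $\Lambda(d)=\Pn\{\ell_0(d)+\sum_j\gamma_j\ell_j(d)\}$, it gives
\[
\Delta(d^\circ,d)=\Pn\ip{d^\circ-d}{\gamma\circ(Y-\mu)}+\Lambda(d)-\Lambda(d^\circ)+G(b^\circ-\hat b).
\]
The weights do not use the outcomes of the main sample. By Assumption \ref{asp} and Hoeffding's inequality, applied conditionally, the first term is at most $C\eta_0$ in absolute value.

Since $O_j\le\gamma_j\le1/c$ and every $\ell_j$ is nonnegative, Hoeffding's inequality also gives
\[
\Lambda(d)\ge\Pn\Big\{\ell_0(d)+\sum_jO_j\ell_j(d)\Big\}\ge cR(d)-C\eta_0,\qquad
\Lambda(d^\circ)\le c^{-1}R(d^\circ)+C\eta_0 .
\]
In \eqref{G}, use $C\omega\sqrt{R(d)}\le cR(d)/2+C'\omega^2$, the analogous bound for $d^\circ$, and $\omega^2\le\omega\eta$. We find that for all $d\in\mD$,
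\[
\Delta(d^\circ,d)\ge\frac c2R(d)-\mathcal E,\qquad \mathcal E=C\{R(d^\circ)+\eta_0+\omega\eta+r_pr_b\}.
\]
Because $\Delta$ is antisymmetric, $\max_d\Delta(d,d^\circ)\le\mathcal E$. By the definition of $\hat d$, this implies $\Delta(d^\circ,\hat d)\le\mathcal E$. Hence $R(\hat d)\le4\mathcal E/c$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For (i) it suffices to obtain each of the three terms separately, and then use the classes that belong to the largest one. All prices below are scalar. Unless stated otherwise, arms $j\ge3$ have mean $-1$ and propensity $1/k$.

\emph{The term $\eta_1$.} Cut $[0,1]$ into $v=\lfloor\log_2N_1\rfloor$ equal cells. On each cell let $(\mu_1,\mu_2)=\pm(a,-a)$, where $a=\frac14\min(1,\sqrt{v/n})$, and let the propensities be uniform. Take $\mD$ to be the $2^v$ optimal rules and $\mB=\{0\}$. Then $r_p=r_b=0$.

Changing one sign gives sample laws with Kullback--Leibler divergence at most
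\[
\frac nv\,a\log\frac{1+a}{1-a}\le\frac3{16},
\]
and so with total variation distance at most $1/2$. By Assouad's argument, for some sign pattern the set on which $\hat d$ errs has expected measure at least $1/4$. Its measure is then at least $1/8$ with probability at least $1/7$. Each error costs at least $2a$.

\emph{A family of types.} Let $a,\theta\in(0,1/4]$ with $\theta\le\varepsilon_p/(2k)$. Take two equally likely types $u=\pm1$, with
\begin{equation}\label{types}
\mu_1=au+a\theta,\qquad \mu_2=au-a\theta,\qquad p_1=\frac{1-\theta u}k,\qquad p_2=\frac{1+\theta u}k .
\end{equation}
Arm 1 is optimal by a margin $2a\theta$, and $au$ is a price. We have $p_j\ge c$ and $|1/p_j-k|\le\varepsilon_p$. Averaged over $u$, the arm is uniform and the observed outcomes in arms 1 and 2 have mean zero. Call this law $P_0$.

Exchanging arms 1 and 2 gives a second family with the same average $P_0$, in which arm 2 is optimal. Let $\mD$ consist of the two constant rules.

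\emph{The term $\varepsilon_p\varepsilon_b$.} Take $a=\varepsilon_b/4$, $\theta=\varepsilon_p/(2k)$ and $\mB=\{0\}$. Apply Lemma \ref{lem} to the two hidden-type mixtures, with $M$ large and $\zeta=2a\theta$.

\emph{The term $\eta_2\min(\eta_2,\varepsilon_p)$.} Take $a=\eta_2/4$ and $\theta=\min\{\eta_2/4,\ \varepsilon_p/(2k)\}$. We use a random codebook, as in Wyner (1975). Draw $N=N_2$ independent uniform sign patterns $u^1,\dots,u^N$ on the $M$ cells, and set $\mB=\{au^1,\dots,au^N\}$. Let $H$ be the uniform mixture of the $N$ corresponding distributions \eqref{types}. Let $H'$ be the same mixture with arms 1 and 2 exchanged. Every member has $r_b=0$.

For one observation, the likelihood ratio of type $u$ with respect to $P_0$ averages to one over $u$. Its second moment under $P_0$ is
\[
\frac1k\Big\{(1-\theta u)^2(1+\mu_1^2)+(1+\theta u)^2(1+\mu_2^2)+k-2\Big\}\le1+\theta^2+3a^2\le1+\frac{\eta_2^2}4 .
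\]
Condition on covariates that fall in distinct cells. For each value of the data, the $N$ sample likelihood ratios are independent over the draw of the codebook and have mean one. The expected $\chi^2$ divergence of $H$ from $P_0^n$ is therefore at most
\[
N^{-1}e^{n\eta_2^2/4}=N^{-3/4}.
\]
The same holds for $H'$. Consequently, for some codebook, the total variation distance between the two sample laws is at most $N^{-3/8}+n^2/M$. For large $M$ this is below $4/5$, since $2^{-3/8}<0.78$. Lemma \ref{lem}(ii) with $\zeta=2a\theta$ completes the proof of (i).

\emph{Part (ii).} In \eqref{types}, take $a=1/8$ and $\theta=\varepsilon_p/(2k)$. Add $1/2$ to $\mu_1$ and $\mu_2$, and set $\mu_3=-1/2-2au$. The sum of the means no longer depends on $u$, so the main effect is a known constant. Arm 1 is still optimal by a margin $2a\theta$. The law averaged over $u$ is unchanged when arms 1 and 2 are exchanged. Lemma \ref{lem} with $M$ large gives the claim. \qed

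\end{document}
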